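\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\bias}{\boldsymbol{b}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\hz}{\hat{\boldsymbol{z}}}
\newcommand{\vol}{\operatorname{vol}}

\title{How much and how often cooling can increase the error of Gibbs measures around the penalized least squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
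We study the mean square distance between the Basis Pursuit De-noising (Lasso) solution and a sample from the associated Gibbs measure. With $p$ unknowns, lowering the temperature multiplies this error by less than $p^2+1$. For fixed $\varepsilon>0$ and large $p$, we construct problems where the factor $(1-\varepsilon)p^2$ is reached on exponentially many disjoint intervals of temperatures. The largest possible number of doublings is $2^{\Theta(p)}$. We also find, up to universal constants, the worst effect of one step of geometric cooling for $p\ge4$, and we show that the bias of a coordinate can change sign exponentially many times. These are worst-case results about the equilibrium laws.

\medskip
\noindent{\bf Keywords.} Penalized least squares. Gibbs measures. Choice of the temperature. Simulated annealing.

\section{Gibbs measures and the choice of the temperature}

Fix an $n\times p$ matrix $\A$, a vector $\y\in\R^n$ and $t>0$. We call these data a \emph{problem} with $p$ unknowns and $n$ measurements. Let $\hx$ be a penalized least squares estimate (PLSE), that is, a minimizer of
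\[
F(\x)=\|\x\|_1+\frac{\|\A\x-\y\|^2}{2t}.
\]
For a temperature $T>0$, let $X_T$ have density proportional to $\exp(-F/T)$. Its bias and its mean square error are
\[
\bias(T)=\E X_T-\hx,\qquad M(T)=\E\|X_T-\hx\|^2 .
\]
They are continuous in $T$. They are also the limits of the corresponding averages along an ergodic Metropolis--Hastings chain with this target.

Dermoune, Ounaissi and Rahmania \cite[Proposition 2.5]{DOR} found the scaling limit of $X_T-\hx$ as $T\to0$, under an invertibility hypothesis. In dimension one they deduced a tuning rule \cite[Section 5]{DOR}. One prescribes the bias and the mean square error, solves for $T$, and runs the annealing schedule $T_j=T_0q^{-j}$ down to that temperature. One would like to have this rule in every dimension and without assuming that $T$ is small. The prescribed values should then determine $T$, and further cooling should not destroy the accuracy already obtained. We determine how badly these two properties can fail.

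Call an interval $[T',T]$ a \emph{rise of ratio $R$} if $M(T')\ge R\,M(T)$. Below, $c$ and $C$ denote positive universal constants. We prove the following.

\begin{enumerate}
\item[1)] No rise has ratio $p^2+1$. For $0<\varepsilon\le1/2$ and $p\ge400/\varepsilon^2$, some problem has at least $2^{\varepsilon^2p/200}$ disjoint rises of ratio $(1-\varepsilon)p^2$.
\item[2)] For $0<\eta\le1$, no problem has more than $C^p/\eta^3$ disjoint rises of ratio $1+\eta$.
\item[3)] For $p\ge4$ and $q>1$, the supremum of $M(T/q)/M(T)$ over all problems and temperatures is of order $(1+p\min(1,\ln q)^2)^2$.
\item[4)] For $p\ge16$, the equations $b_1(T)=0$ and $M(T)=\text{constant}$ can both have at least $2^{\lfloor(p-10)/6\rfloor}-1$ solutions.
\end{enumerate}
All our examples have $n<p$ and satisfy the hypothesis of \cite{DOR}.

The mean of $X_T$ at low temperature was later studied by Dalalyan, Grappin and Paris \cite{DGP} and by Michoel \cite{Mi}. We know of no earlier result on the rises of $M$. Mairal and Yu \cite{MY} showed that the path $t\mapsto\hx$ can have exponentially many pieces, whereas here $t$ and $\hx$ are fixed. The closest work is that of Allamigeon, Aznag, Gaubert and Hamdi \cite{AAGH}, which builds on \cite{ABGJ}. They show that the logarithmic limit of the Gibbs mean of a linear program can have exponentially many linear pieces. We borrow their system of inequalities. Their limit is monotone in $T$ and ignores bounded factors, so it shows no rise; we need the limit law itself. Moments of convex bodies are known not to be monotone under inclusion \cite{Ra}. A loss of order $p^2$ also occurs for the Neumann eigenvalues of nested convex domains \cite{Fu,FK}, where cones are extremal too.

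Section 2 contains the upper bounds. Section 3 turns linear programs into penalized least squares problems. Sections 4 and 5 give the examples and their consequences for the choice of the temperature.

\section{Upper bounds at every temperature}

We write $\A^*$ for the transpose of $\A$, $(\e_i)$ for the canonical basis, and $x^\pm=\max(\pm x,0)$. Let $S$ be the support of $\hx$ and $\xi=\A^*(\y-\A\hx)/t$. A vector $\hx$ is a PLSE if and only if $|\xi_i|\le1$ for all $i$ and $\xi_i=\operatorname{sgn}(\hat x_i)$ on $S$. In that case \cite[Lemma 2.2]{DOR},
\begin{equation}\label{G}
G(\x):=F(\x)-F(\hx)=\sum_{i=1}^p(|x_i|-\xi_ix_i)+\frac{\|\A(\x-\hx)\|^2}{2t}.
\end{equation}
In this section the problem is arbitrary and $\hx$ is any fixed PLSE.

We recall two facts about a random vector $Y$ of $\R^p$ with a log-concave density $f$. The first is Borell's lemma \cite[Section 2.4]{BGVV}, where $C_1$ is universal. The second is due to Nguyen and to Wang; see \cite{FMW}.
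\begin{equation}\label{facts}
\E\exp\Big(\frac{\|Y\|}{C_1\E\|Y\|}\Big)\le2,\qquad \operatorname{Var}(\ln f(Y))\le p .
\end{equation}

\subsection{The size of a rise}

Put $\kappa_p=p(p+1)^2/(p+2)=p^2+p/(p+2)$. The next lemma is a variant of the bound on the radius of an isotropic body in \cite{KLS}.

\begin{lemma}\label{nested}
Let $K\subset L$ be convex bodies of $\R^p$ with $0\in K$, and let $U_K,U_L$ be uniform on them. Then $\E\|U_K\|^2\le\kappa_p\,\E\|U_L\|^2$.
\end{lemma}

\begin{proof}
In polar coordinates around a point $a$ of a convex body, a uniform point of the body is $a+\rho V$. Here $a+V$ belongs to the body, and $\rho$ is independent of $V$ with density $p\rho^{p-1}$ on $[0,1]$.

Let $a$ be a point of $K$ of largest norm. Decomposing $U_K$ around $0$ gives $\E\|U_K\|^2\le\frac{p}{p+2}\|a\|^2$. Decomposing $U_L$ around $a$ gives
\[
\E\|U_L\|^2\ge\min_{v\in\R^p}\E\|a+\rho v\|^2=\|a\|^2\Big(1-\frac{(\E\rho)^2}{\E\rho^2}\Big)=\frac{\|a\|^2}{(p+1)^2}.\qedhere
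\]
\end{proof}

\begin{prop}\label{size}
For every problem, every $T>0$ and every $q>1$,
\[
M(T/q)\le\min\big\{\kappa_p,\ C(1+p\ln^2q)^2\big\}\,M(T).
\]
\end{prop}

\begin{proof}
1) Consider a pair $(X_T,h_T)$ with density proportional to $e^{-h/T}1_{[G(\x)\le h]}$. Its first component has the Gibbs law. Given $h_T=h$, it is uniform on the convex body $K_h=\{G\le h\}$, which contains $\hx$. The density of $h_T$ is proportional to $\vol(K_h)e^{-h/T}$. The likelihood ratio of $h_{T/q}$ to $h_T$ is decreasing, so they can be coupled with $h_{T/q}\le h_T$. Applying Lemma \ref{nested} to $K_{h_{T/q}}-\hx\subset K_{h_T}-\hx$ and averaging gives the first bound.

2) Let $\psi(s)=\ln\int e^{-sG}$. By (\ref{facts}), $\psi''(s)=\operatorname{Var}G(X_{1/s})\le p/s^2$. The relative entropy of the law of $X_{T/q}$ with respect to that of $X_T$ is therefore
\[
\mathcal D=\int_{1/T}^{q/T}\Big(s-\frac1T\Big)\psi''(s)\,ds\le p\Big(\ln q-1+\frac1q\Big)\le\frac p2\ln^2q .
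\]
We use the entropy inequality $\E\phi(X_{T/q})\le\mathcal D+\ln\E e^{\phi(X_T)}$ with $\phi(\x)=\|\x-\hx\|/(C_1\E\|X_T-\hx\|)$. By (\ref{facts}) it gives
\[
\E\|X_{T/q}-\hx\|\le C_1(\mathcal D+\ln2)\sqrt{M(T)} .
\]
Finally, (\ref{facts}) and $e^x\ge1+x^2/2$ for $x\ge0$ give $M(T/q)\le2C_1^2(\E\|X_{T/q}-\hx\|)^2$.
\end{proof}

\subsection{The number of rises}

We compare $M$ with a piecewise rational function. To do so we write the Gibbs measure as a mixture of uniform laws on polytopes, with one auxiliary variable for each factor as in \cite{ES}. We then replace the mixture by a finite sample.

\begin{lemma}\label{poly}
Let $\nu_1,\dots,\nu_{4p}\in\R^p$, and let $\pi_1,\dots,\pi_{4p}$ be polynomials of degree at most $2$. Suppose that $Q_\rho=\{\x:\langle\nu_l,\x\rangle\le\pi_l(\rho)\text{ for all }l\}$ is a convex body for each $\rho>0$. Then one can remove at most $2\cdot16^p$ points from $(0,\infty)$ so that, on each remaining interval, $\vol(Q_\rho)$ and $\int_{Q_\rho}\|\x-\hx\|^2d\x$ are polynomials in $\rho$ of degree at most $2p+4$.
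\end{lemma}

\begin{proof}
For each basis $(\nu_l:l\in J)$ of $\R^p$, let $v_J(\rho)$ be the point where the inequalities of $J$ are equalities. It is a polynomial of degree at most $2$ in $\rho$. For $l\notin J$, the slack $\pi_l(\rho)-\langle\nu_l,v_J(\rho)\rangle$ is a nonzero constant times the determinant with rows $(\nu_j,\pi_j(\rho))$, $j\in J\cup\{l\}$. There are at most $\binom{4p}{p+1}\le16^p$ such determinants. Each is identically zero or has at most two roots. We remove the roots of those which are not identically zero.

On a remaining interval all slacks have constant signs. These signs determine which $v_J$ are vertices of $Q_\rho$ and which inequalities are tight at each vertex. Hence the face lattice is constant. Take the barycentric subdivision, using the average of the vertices of each face. Its simplices are nondegenerate, and their vertices are polynomials of degree at most $2$. The volume of each is thus a polynomial of degree at most $2p$. The mean of $\|\x-\hx\|^2$ over a simplex is a quadratic function of its vertices, and the lemma follows.
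\end{proof}

\begin{prop}\label{count}
Let $0<\eta\le1$. A problem with $p$ unknowns has at most $C^p/\eta^3$ pairwise disjoint rises of ratio $1+\eta$.
\end{prop}

\begin{proof}
1) \emph{Random polytopes.} Put $\rho=\sqrt T$ and write $\|\A\z\|^2/(2t)=\sum_{i=1}^pf_i(\z)^2$ with linear forms $f_i$. Let $E_1,\dots,E_{2p}$ be independent standard exponential variables with sum $\Sigma$, and set
\[
Q_\rho=\big\{\x:\ |x_i|-\xi_ix_i\le\rho^2E_i,\ \ |f_i(\x-\hx)|\le\rho\sqrt{E_{p+i}}\quad(1\le i\le p)\big\}.
\]
This set is defined by $4p$ linear inequalities. It contains a neighbourhood of $\hx$ and lies in $\{G\le\rho^2\Sigma\}$, so Lemma \ref{poly} applies. By (\ref{G}), a given $\x$ belongs to $Q_\rho$ with probability $e^{-G(\x)/\rho^2}$. Thus, for $k\in\{0,2\}$,
\[
I_k(\rho)=\int_{Q_\rho}\|\x-\hx\|^kd\x\quad\text{has mean}\quad Z_k(\rho)=\int\|\x-\hx\|^ke^{-G(\x)/\rho^2}d\x ,
\]
and $M=Z_2/Z_0$. On $Q_\rho$ we have $1\le e^{\Sigma/4}e^{-G/(4\rho^2)}$, and convexity gives $G(\hx+4\z)\ge4G(\hx+\z)$. Hence $I_k\le e^{\Sigma/4}4^{p+2}Z_k$. Since $\E e^{\Sigma/2}=4^p$, we obtain $\E I_k^2\le4^{3p+4}Z_k^2$.

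2) \emph{Sampling.} Let $\bar I_k$ be the average of $I_k$ over $L=\lceil800\cdot4^{3p+4}/\eta^2\rceil$ independent copies of $(E_i)$, and let $\bar M=\bar I_2/\bar I_0$. For given $\rho$ and $k$, Chebyshev's inequality shows that $|\bar I_k/Z_k-1|\le\eta/10$ with probability at least $7/8$.

Consider $N$ disjoint rises of ratio $1+\eta$. Call one of them good if this estimate holds at both its ends for both values of $k$. Each is good with probability at least $1/2$, so we can fix a sample with at least $N/2$ good rises. For a good rise $[T',T]$,
\[
\frac{\bar M(T')}{\bar M(T)}\ge(1+\eta)\Big(\frac{1-\eta/10}{1+\eta/10}\Big)^2\ge(1+\eta)\Big(1-\frac{2\eta}5\Big)\ge1+\frac\eta5 .
\]

3) \emph{Counting.} By Lemma \ref{poly}, at most $2L16^p$ points cut $(0,\infty)$ into intervals on which $\bar M$ is a ratio of polynomials in $\rho$ of degree at most $2p+4$. We also cut at the isolated zeros of the derivative. This makes at most $W=(2L16^p+1)(4p+8)$ cut points, and $\bar M$ is monotone on each remaining interval.

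At most $W$ rises contain a cut point. Suppose that a remaining interval contains $j\ge1$ good rises. Then $\bar M$ is nonincreasing on it. Compare its values at the left end of the first of these rises and at the right end of the last. By Proposition \ref{size},
\[
(1+\eta/5)^j\le(11/9)^2\kappa_p\le2\kappa_p .
\]
So $j\le10\ln(2\kappa_p)/\eta$, and $N/2\le W+10(W+1)\ln(2\kappa_p)/\eta$. This gives $N\le C^p/\eta^3$.
\end{proof}

\section{From linear programs to penalized least squares}

We call a problem \emph{regular} if $n<p$, if $|\xi_i|<1$ for $i\notin S$, and if the columns $\A\e_i$, $i\in S$, are linearly independent. By (\ref{G}) the PLSE is then unique. In the notation of \cite{DOR}, the set $\partial I_0$ is empty and the hypothesis of their Proposition 2.5 holds.

Let $d\ge2$ and let $s_1,\dots,s_p$ be affine functions on $\R^d$ which are simultaneously positive at some point. Suppose that $P=\{\z:s_i(\z)\ge0\text{ for all }i\}$ is bounded. Redundant inequalities are allowed. Let $\hz$ be a vertex of $P$, and let $H=\sum_ic_is_i$ with $c_i\ge0$ and $H(\hz)=0$. Let $Z_T$ have density proportional to $e^{-H/T}$ on $P$, and put
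\[
D_T=s_1(Z_T)-s_1(\hz).
\]

\begin{lemma}\label{real}
For every finite set $\mathcal T$ of temperatures and every $\eta>0$, there are $\lambda>0$ and a regular problem with $p$ unknowns and $n=p-d+1$ measurements such that
\[
|b_1(\lambda T)-\E D_T|\le\eta,\qquad|M(\lambda T)-\E D_T^2|\le\eta\qquad(T\in\mathcal T).
\]
\end{lemma}

\begin{proof}
1) \emph{The problem.} For $\omega>0$ put $\sigma(\z)=(s_1(\z),\omega s_2(\z),\dots,\omega s_p(\z))$ and $\hx=\sigma(\hz)$. The map $\sigma$ is injective because $P$ is bounded. Let $\B$ be a $(p-d)\times p$ matrix with orthonormal rows and kernel $\sigma(\R^d)-\hx$. A vector of this kernel supported in $S$ comes from a direction along which all inequalities tight at $\hz$ remain tight. It is zero since $\hz$ is a vertex. So the columns of $\B$ indexed by $S$ are independent.

We have $c_i=0$ on $S$. Hence there is $\gamma\in\R^p$, zero on $S$ and positive elsewhere, with
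\[
\langle\gamma,\sigma(\z)\rangle=H_\omega(\z):=H(\z)+\omega\sum_{i\notin S}s_i(\z).
\]
For $0<\lambda\le\min(1,1/\max_i\gamma_i)$, define
\[
\xi_i=1-\lambda\gamma_i,\qquad\A=\begin{pmatrix}\B\\ \lambda\xi^*\end{pmatrix},\qquad\y=\A\hx+\lambda^{-1}\e_n,\qquad t=1 .
\]
Then $\A^*(\y-\A\hx)=\xi$, with $\xi_i=1$ on $S$ and $0\le\xi_i<1$ elsewhere. Thus $\hx$ is the PLSE and the problem is regular.

2) \emph{The limit.} Make the affine change of variables $\x=\sigma(\z)+\sqrt\lambda\,\B^*v$, with $v\in\R^{p-d}$. By (\ref{G}),
\[
\frac{G(\x)}\lambda=\sum_i\gamma_ix_i^++\sum_i\Big(\frac2\lambda-\gamma_i\Big)x_i^-+\frac{\|v\|^2}2+\frac\lambda2\langle\xi,\x-\hx\rangle^2 .
\]
As $\lambda\to0$, this tends to $H_\omega(\z)+\|v\|^2/2$ if all $s_i(\z)$ are positive, and to $+\infty$ if one is negative. These two cases cover almost every $\z$. Moreover
\[
\frac{G(\x)}\lambda\ge\sum_ix_i^-+\frac{\|v\|^2}2\ge\sum_i\sigma_i(\z)^--\sqrt p\,\|v\|+\frac{\|v\|^2}2 .
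\]
The convex function $\sum_i\sigma_i^-$ has the compact set $P$ as its zero set, so it grows at least linearly at infinity. By dominated convergence, the first two moments of $X_{\lambda T}$ tend to those of $\sigma(Z)$, where $Z$ has density proportional to $e^{-H_\omega/T}$ on $P$.

As $\omega\to0$, we have $H_\omega\to H$ and $\sigma(\z)-\hx\to(s_1(\z)-s_1(\hz))\e_1$ uniformly on $P$. It remains to choose $\omega$ small, and then $\lambda$ small.
\end{proof}

\begin{rem}
Normalizing the columns does not remove our examples. For $d\ge3$, the lemma holds with columns of norm one, with $p+1$ unknowns and $n+2$ measurements, and with $2\E D_T^2$ in place of $\E D_T^2$.

Indeed, add a last unknown $x_0$, absent from the old rows, and add the two rows $(a_1,\dots,a_p,a_0)$ and $(0,\dots,0,\vartheta)$. Choose the $a_i>0$ so that all columns have the same large norm $\Lambda$. For $K>0$, choose the data so that the residual at $(\hx,K)$ is $(\y-\A\hx,0,1/\vartheta)$. The new problem is regular with PLSE $(\hx,K)$, and its function (\ref{G}) is
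\[
G(\x)+\frac{\zeta^2}2+2x_0^-+\frac{\vartheta^2}2(x_0-K)^2,\qquad\zeta=\sum_{i=1}^pa_i(x_i-\hat x_i)+a_0(x_0-K).
\]
Use $(\x,\zeta)$ as variables, and let $K,\Lambda\to\infty$ and $\vartheta\to0$. The last two terms are nonnegative and tend to $0$, while $x_0-K\to-\sum_{i=1}^p(x_i-\hat x_i)$. By dominated convergence, $b_1$ tends to its old value and $M$ tends to its old value plus $\E(\sum_i(X_{\lambda T,i}-\hat x_i))^2$. The proof of the lemma makes this extra term arbitrarily close to $\E D_T^2$. Finally, replacing $(\A,\y,t)$ by $(\A/\Lambda,\y/\Lambda,t/\Lambda^2)$ leaves $F$ unchanged.
\end{rem}

\section{The case of two measurements}

Let $R_p(q)$ be the supremum of $M(T/q)/M(T)$ over all $T>0$ and all problems with $p$ unknowns.

\begin{prop}\label{step}
For $p\ge4$ and $q>1$,
\[
c\big(1+p\min(1,\ln q)^2\big)^2\le R_p(q)\le C\big(1+p\min(1,\ln q)^2\big)^2 .
\]
The supremum restricted to regular problems with $n=2$ is already at least
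\begin{equation}\label{two}
\max\Big\{1,\ \frac{(p-3)^2(1-q^{-1/2})^4}{12}\Big\}.
\end{equation}
\end{prop}

\begin{proof}
The upper bound follows from Proposition \ref{size}. Put $\delta=1-q^{-1/2}$. Since $\delta\ge(1-e^{-1/2})\min(1,\ln q)$, the lower bound follows from (\ref{two}).

To prove (\ref{two}), take the simplex
\[
P=\Big\{(u,w)\in\R\times\R^{p-2}:\ u\ge0,\ w\ge0,\ u+\sum_jw_j\le1\Big\},
\]
with $s_1=u$, $H=\sum_jw_j$ and $\hz=0$. Here $d=p-1$, so Lemma \ref{real} gives $n=2$. Given $g=1-H$, the variable $u$ is uniform on $[0,g]$. Hence $\E D_T^2=\E g^2/3$. The density of $g$ on $[0,1]$ is proportional to $g\,\varphi_T(g)$, where $\varphi_T(g)=(1-g)^{p-3}e^{g/T}$. Choose $1/T=(p-3)(1-\delta)$, so that $q/T=(p-3)/(1-\delta)$.

a) At temperature $T$ we have $(\ln\varphi_T)'\le-(p-3)\delta$. By comparison of likelihood ratios, $g$ is stochastically smaller than a Gamma variable of shape $2$ and rate $(p-3)\delta$. Thus $\E g^2\le6/((p-3)\delta)^2$.

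b) At temperature $T/q$ the function $\varphi_{T/q}$ is nondecreasing on $[0,\delta]$. Conditionally on $g\le\delta$, the variable $g$ is stochastically larger than one with density $2g/\delta^2$ on $[0,\delta]$. Thus $\E g^2\ge\delta^2/2$.

It follows that $\E D_{T/q}^2/\E D_T^2\ge(p-3)^2\delta^4/12$. If instead we let $T\to0$, then $g\to1$ in law and the ratio tends to $1$. Lemma \ref{real} now gives (\ref{two}).
\end{proof}

\subsection{Interpretation for simulated annealing}

Multiplying $\y$, $t$ and $T$ by the same positive constant multiplies $X_T$ and $\hx$ by that constant. So the example can be placed at any prescribed step of the schedule $T_j=T_0q^{-j}$. Let $q$ depend on $p$. By Proposition \ref{step}, one step increases $M$ by a factor bounded over all problems and dimensions if and only if $q-1=O(p^{-1/2})$. For any fixed ratio, such as the value $1.001$ used in dimension one in \cite{DOR}, the worst factor grows like $p^2$. Kalai and Vempala \cite{KV} met the same scale $p^{-1/2}$ when requiring successive Gibbs measures to overlap. It is thus needed even to control a single moment, with two measurements.

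\section{Exponentially many oscillations}

Fix an integer $r\ge1$ and a large parameter $\tau$, and put $\ell_j=2^{r-j}$. Consider the following $5r+4$ inequalities in the variables $\alpha_0,\beta_0,\dots,\alpha_r,\beta_r$:
\begin{equation}\label{net}
\begin{gathered}
\alpha_j\ge0,\quad\beta_j\ge0\quad(0\le j\le r),\qquad\alpha_0\le\tau^{2^r},\qquad\beta_0\le1,\\
\alpha_j\le\tau^{\ell_j}\alpha_{j-1},\qquad\alpha_j\le\tau^{\ell_j}\beta_{j-1},\qquad\beta_j\le\alpha_{j-1}+\beta_{j-1}\quad(1\le j\le r).
\end{gathered}
\end{equation}
Up to scaling and redundant inequalities this is the system of \cite{ABGJ,AAGH}, whose max-plus form goes back to \cite{BNR}. We take $H=\alpha_0$ and $T=\tau^\theta$ with $|\theta|<2^r$. The orders of magnitude of the variables are given by the exponents
\[
\bar\alpha_0=\theta,\quad\bar\beta_0=0,\qquad\bar\alpha_j=\ell_j+\min(\bar\alpha_{j-1},\bar\beta_{j-1}),\quad\bar\beta_j=\max(\bar\alpha_{j-1},\bar\beta_{j-1}).
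\]
Let $O$ be the set of the $2^r$ odd integers in $(-2^r,2^r)$. For $o\in O$ put $J_o=(o-1,o+1)$. We say that $o$ is of the \emph{first kind} if $\bar\alpha_r$ is a constant function of $\theta$ on $J_o$, and of the \emph{second kind} otherwise.

\begin{lemma}\label{chains}
1) On $J_o$, for each $j\le r$, one of $\bar\alpha_j,\bar\beta_j$ is constant and the other is affine with slope $1$. The two kinds alternate along $O$. For the first kind, $\bar\beta_r-\bar\alpha_r=\theta-o$ on $J_o$.

2) Fix $\theta\in J_o$. Of the two rescaled variables $\tau^{-\bar\alpha_j}\alpha_j$ and $\tau^{-\bar\beta_j}\beta_j$, call $V_j$ the one whose exponent is constant on $J_o$, and $W_j$ the other. Then $e^{-H/T}=e^{-W_0}$, and (\ref{net}) implies $V_j,W_j\le2^r(1+W_0)$. As $\tau\to\infty$, the indicator of (\ref{net}) converges almost everywhere to that of
\begin{equation}\label{lim}
1\ge V_0\ge\dots\ge V_r\ge0,\qquad W_0\ge\dots\ge W_r\ge0 .
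\end{equation}
\end{lemma}

\begin{proof}
1) Put $\Delta_j=\bar\beta_j-\bar\alpha_j$. Then $\Delta_0=-\theta$ and $\Delta_j=|\Delta_{j-1}|-\ell_j$. By induction $|\Delta_j|\le2^{r-j}$, and $\Delta_j\equiv\pm\theta$ modulo $2$ for $j<r$. So the continuous functions $\Delta_0,\dots,\Delta_{r-1}$ do not vanish on $J_o$. Each minimum and maximum is therefore attained by the same argument throughout $J_o$, which gives the first claim.

The function $\Delta_r$ has slope $\pm1$ on the interval $J_o$ of length $2$, and stays in $[-1,1]$. It equals $\theta-o$ for the first kind and $o-\theta$ for the second. By continuity the kinds alternate.

2) We have $V_0=\beta_0\le1$ and $W_0=\alpha_0/T$. The upper bound $\tau^{2^r-\theta}$ on $W_0$ tends to infinity. For $j\ge1$, let $\zeta$ and $\zeta'$ be the rescaled variables of level $j-1$ with the smaller and the larger exponent. The second line of (\ref{net}) becomes
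\[
\tau^{-\bar\alpha_j}\alpha_j\le\min\big(\zeta,\ \tau^{|\Delta_{j-1}|}\zeta'\big),\qquad\tau^{-\bar\beta_j}\beta_j\le\zeta'+\tau^{-|\Delta_{j-1}|}\zeta .
\]
This gives the bound $2^r(1+W_0)$ by induction. Since $\Delta_{j-1}\ne0$, the right-hand sides tend almost everywhere to $\zeta$ and $\zeta'$. The exponent $\bar\alpha_j$ has the same slope as that of $\zeta$, and $\bar\beta_j$ has the same slope as that of $\zeta'$. The limiting inequalities are thus $V_j\le V_{j-1}$ and $W_j\le W_{j-1}$.
\end{proof}

By part 2), dominated convergence applies to the integral over (\ref{net}) of $e^{-W_0}$ times any weight that converges almost everywhere and is bounded by a fixed polynomial in the rescaled variables. We produce such weights by adding simplices to (\ref{net}) and integrating them out.

\subsection{Rises of nearly maximal ratio}

\begin{prop}\label{main}
Let $0<\varepsilon\le1/2$ and $p\ge400/\varepsilon^2$. There is a regular problem with $p$ unknowns which has at least $2^{\varepsilon^2p/200}$ pairwise disjoint rises of ratio $(1-\varepsilon)p^2$.
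\end{prop}

\begin{proof}
Put $r=\lfloor\varepsilon^2p/80\rfloor$, $k=\lfloor\varepsilon p/8\rfloor$ and $m=p-5r-k-9$. Add to (\ref{net}) the variables $u\in\R$, $w\in\R^m$, $v\in\R^k$ and the inequalities
\[
u\ge-\frac{\alpha_r}m,\qquad w\ge0,\quad\sum_iw_i\le\alpha_r-u,\quad\sum_iw_i\le\beta_r,\qquad v\ge0,\quad\sum_iv_i\le u+\beta_r .
\]
Add also $s_1=u+K\ge0$, with $K$ so large that it is redundant. There are $5r+m+k+9=p$ inequalities. They define a bounded set, they can all be satisfied strictly, and $\hz=0$ is a vertex at which $H$ vanishes. Here $D_T=u$.

Integrating out $w$ and $v$ leaves, up to a constant, the weight
\begin{equation}\label{weight}
\min(\alpha_r-u,\beta_r)^m\,\big((u+\beta_r)^+\big)^k,\qquad-\alpha_r/m\le u\le\alpha_r .
\end{equation}
Let $o$ be of the first kind, and put $u=\tau^{\bar\alpha_r}U$. The factor $\tau^{\bar\alpha_r}$ is the same for all $\theta\in J_o$, and $-V_r/m\le U\le V_r$. We let $\tau\to\infty$ at two values of $\theta$. In both cases $U$ and the rescaled weight are bounded by a fixed polynomial in $V_r,W_r$, so dominated convergence applies.

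a) \emph{The higher temperature, $\theta=o+1/2$.} Up to a constant, (\ref{weight}) is
\[
\min(V_r-U,\tau^{1/2}W_r)^m\big((\tau^{-1/2}U+W_r)^+\big)^k\longrightarrow(V_r-U)^mW_r^k .
\]
In the limit, $V_r\le1$ and $Y=U/V_r$ has density proportional to $(1-Y)^m$ on $[-1/m,1]$. Thus $mY=(m+1)Y'-1$, where $Y'$ has the law $\mathrm{Beta}(1,m+1)$. It follows that
\[
m^2\,\E U^2\le m^2\,\E Y^2=1-\frac{4(m+1)}{(m+2)(m+3)}<1 .
\]

b) \emph{The lower temperature, $\theta=o-1/2$.} Up to a constant, (\ref{weight}) is
\[
\min(\tau^{1/2}(V_r-U),W_r)^m\big((U+\tau^{-1/2}W_r)^+\big)^k\longrightarrow W_r^m(U^+)^k .
\]
By (\ref{lim}), integrating over $1\ge V_0\ge\dots\ge V_r\ge U$ gives $U$ a density proportional to $U^k(1-U)^{r+1}$ on $[0,1]$. Hence, in the limit,
\[
\E U^2\ge(\E U)^2=\Big(\frac{k+1}{k+r+3}\Big)^2 .
\]

For $\tau$ large, the ratio of the values of $\E D_T^2$ at $\tau^{o-1/2}$ and $\tau^{o+1/2}$ is therefore strictly larger than $m^2(k+1)^2/(k+r+3)^2$, for each of the $2^{r-1}$ integers $o$ of the first kind. Lemma \ref{real} transfers these strict inequalities to a regular problem, on the disjoint intervals $[\lambda\tau^{o-1/2},\lambda\tau^{o+1/2}]$.

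It remains to check the constants. From $p\ge400/\varepsilon^2$ we get
\[
\frac mp\ge1-\frac\varepsilon8-\frac{\varepsilon^2}{16}-\frac9p\ge1-\frac\varepsilon4,\qquad\frac{r+2}{k+r+3}\le\frac\varepsilon{10}+\frac{16}{\varepsilon p}\le\frac\varepsilon4 .
\]
So the ratio is at least $(1-\varepsilon/4)^4p^2\ge(1-\varepsilon)p^2$. Also $r-1\ge\varepsilon^2p/80-2\ge\varepsilon^2p/200$.
\end{proof}

Propositions \ref{size}, \ref{count} and \ref{main} together give the following.

\begin{cor}
As $p\to\infty$, we have $\sup_{q>1}R_p(q)=(1+o(1))p^2$. The largest number of disjoint rises of ratio $R$ in a problem with $p$ unknowns is $2^{\Theta(p)}$, uniformly in $2\le R\le p^2/2$. Both statements remain true if only regular problems are considered.
\end{cor}

\subsection{The equations for the bias and the mean square error}

The rises of Proposition \ref{main} need not occur at the same level of $M$. In the next example the oscillations cross a fixed level, and one coordinate of the mean passes back and forth across the PLSE.

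\begin{prop}\label{calib}
Let $p\ge16$, $r=\lfloor(p-10)/6\rfloor$ and $\mu=1/(r+2)$. There are a regular problem with $p$ unknowns and $2^r$ increasing temperatures at which, alternately,
\[
b_1(T)>\mu/7\ \text{ and }\ M(T)<0.3\,\mu^2,\qquad\text{or}\qquad b_1(T)<-\mu/7\ \text{ and }\ M(T)>0.6\,\mu^2 .
\]
Hence, for $|b|\le\mu/7$ and $0.3\,\mu^2\le M_0\le0.6\,\mu^2$, each of the equations $b_1(T)=b$ and $M(T)=M_0$ has at least $2^r-1$ solutions.
\end{prop}

\begin{proof}
Put $\hat\beta=1-2\mu/3$. Add to (\ref{net}) the variables $w\in\R^{r+2}$, $v\in\R$ and the inequalities
\[
w\ge0,\qquad\sum_iw_i\le\alpha_r,\qquad v\ge\beta_0-\hat\beta,\qquad v\ge\hat\beta-\beta_0,\qquad v\le\tau .
\]
This makes $6r+10$ inequalities, which we complete to $p$ by copies of $1\ge0$. They define a bounded set and can all be satisfied strictly. Let $\hz$ have $\beta_0=\hat\beta$ and all other coordinates zero. It is a vertex, and $H(\hz)=0$. Take $s_1=\beta_0$, so that $D_T=V_0-\hat\beta$.

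Integrating out $w$ and $v$ gives a weight proportional to $\alpha_r^{r+2}(1-|\beta_0-\hat\beta|/\tau)$. Take $\theta=o\in O$ and let $\tau\to\infty$.

a) For the first kind, the weight becomes $V_r^{r+2}$. By (\ref{lim}), $V_0$ has a density proportional to $V_0^{2r+2}$ on $[0,1]$. Its mean is $1-\mu/2$ and its variance is at most $\mu^2/4$. In the limit, $\E D_T=\mu/6$ and $\E D_T^2\le5\mu^2/18$.

b) For the second kind, the weight becomes $W_r^{r+2}$, and $V_0$ has a density proportional to $V_0^r$ on $[0,1]$. Its mean is $1-\mu$ and its variance is $\mu^2(r+1)/(r+3)\ge\mu^2/2$. In the limit, $\E D_T=-\mu/3$ and $\E D_T^2\ge11\mu^2/18$.

The kinds alternate. We take $\tau$ large, and apply Lemma \ref{real} and the intermediate value theorem.
\end{proof}

\subsection{Interpretation for the choice of the temperature}

Suppose that a mean square error $M_0$ is prescribed.

1) If $M(T)\le M_0/\kappa_p$, then every lower temperature meets the prescription. For fixed $\varepsilon>0$ and large $p$, the safety factor $\kappa_p$ cannot be replaced by $(1-\varepsilon)p^2$, even under the hypothesis of \cite{DOR}.

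2) Exact knowledge of $M$ does not give a threshold that separates the acceptable temperatures from the others. In Proposition \ref{calib} the set $\{T:M(T)\le M_0\}$ has at least $2^{r-1}$ components.

3) Our examples use very different scales of temperature, and for Proposition \ref{main} this is unavoidable. By Proposition \ref{size}, a rise $[T',T]$ of ratio $p^2/2$ has $T/T'\ge1+c$ when $p$ is large. Exponentially many disjoint ones must span a doubly exponential range.

\section{Conclusion}

The rule of \cite{DOR} for choosing the temperature rests on an approximation valid as $T\to0$, and our results are consistent with it. They show what is lost when the rule is extended to all temperatures in dimension $p$. Cooling can multiply the mean square error by $(1+o(1))p^2$ and no more. It can double the error $2^{\Theta(p)}$ times, and a geometric step has a uniformly bounded effect exactly when $q-1=O(p^{-1/2})$. We have not determined the base of the exponential. We make no claim about typical designs or about chains that are far from equilibrium.

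\end{document}
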